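# Exactly Unbiased Constrained Decoding with Coalescent Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often asked to select an item from a catalog by generating its identifier, with invalid tokens masked at each step. Masking distorts the model's distribution, and existing corrections spend extra decoding passes or auxiliary models to undo the distortion. This paper asks whether the identifiers themselves can remove it. For any distribution on $N$ items, we give a random assignment of one binary identifier per item under which a single pass of ordinary constrained decoding is exactly unbiased for every catalog. The assignment is the merge tree of the multiplicative coalescent, and its worst-case length $N-1$ is optimal. With a vocabulary of size $V$, we locate a sharp threshold for vanishing bias at length $N/(V-1)$. For shorter lengths $\ell$, down to logarithmic, the optimal worst-case KL divergence is $\frac12\log\frac{N}{\ell V}+O(\log\log N)$. The assignment must be random and must depend on the model: without either property, the bias can be nearly $\log(N/V)$ at any length.

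## 1 INTRODUCTION

Large language models (LLMs) are widely used to select from a predefined set, as in entity linking (De Cao et al., 2021), document retrieval (Tay et al., 2022), and recommendation (Rajput et al., 2023). Each item has an identifier, which the model generates token by token. *Constrained decoding* keeps the output inside the current catalog by masking every token that cannot lead to an available item.

Masking is biased, because the probability of an unavailable item passes to items that happen to share its prefix. Ye et al. (2025) show that the resulting KL divergence can be of order $\log\frac1{1-p_b}$, where $p_b$ is the probability that the model puts outside the catalog. Their algorithm DISC removes the bias with $1/(1-p_b)$ decoding passes in expectation. They also argue that the problem persists however the items are represented, whether as sentences, phrases, or ID lists.

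That last claim is stated without proof, and it raises a natural question: *can identifiers be assigned, before the catalog is known, so that ordinary constrained decoding is unbiased?*

Table 1 suggests that they can. Three items have three possible binary tries, and each trie is biased on two of the three catalogs shown. If the trie is drawn with the listed probabilities, all of these errors cancel.

**Table 1.** Three items with probabilities $(\frac12,\frac13,\frac16)$. Each of the last three columns gives the probability that constrained decoding returns the first item of the catalog.

| Items sharing a first token | Probability of this trie | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|---|---|---|---|---|
| 1 and 2 | 6/11 | 3/5 | 5/6 | 5/6 |
| 1 and 3 | 3/11 | 2/3 | 3/4 | 1/3 |
| 2 and 3 | 2/11 | 1/2 | 1/2 | 2/3 |
| Average over tries | | 3/5 | 3/4 | 2/3 |
| Unbiased value | | 3/5 | 3/4 | 2/3 |

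We show that the same cancellation can be arranged for any number of items, on all $2^N-1$ catalogs at once. Our method has two parts: **Coalescent Identifiers** (COID), which builds an exactly unbiased binary trie, and **Spine Flattening**, which uses a large vocabulary to shorten it. The decoder and the model's distribution over items are left unchanged.

Our contributions are as follows.

1. We prove the claim of Ye et al. (2025) for every fixed assignment, and for every random assignment that ignores the model (Theorem 2.1).
2. We show that the claim fails for assignments that are both random and adapted to the model. One pass is then exactly unbiased, whatever the value of $p_b$ (Theorem 3.1).
3. We determine the identifier length that this requires, and the best bias available with shorter identifiers (Theorems 3.2, 4.1 and 4.2).

## 2 PROBLEM DEFINITION

This section defines identifier assignments and their bias, and then explains why conventional assignments cannot be unbiased.

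### 2.1 Notations and Background

There are $N\ge16$ items, apart from the example above. As in Ye et al. (2025), the prompt is treated as part of the model, so the model defines one distribution $p$ on the items. We assume $p_{\min}=\min_a p_a>0$ and write $p(B)=\sum_{a\in B}p_a$. Logarithms are natural unless a base is shown, $\log_+x=\max\{0,\log x\}$, and $O(\cdot)$ hides universal constants.

**An identifier assignment** gives each item one string over a vocabulary of size $V\ge2$, with no string a prefix of another. Equivalently, it is a rooted tree $T$ whose leaves are the items and whose nodes have at most $V$ children. Its *length* is the depth of $T$. We identify a node $u$ with the set of items below it and call $p(u)$ its *mass*. The model represents $p$ exactly under every assignment, so it moves from a node $v$ to a child $u$ with probability $p(u)/p(v)$.

**Constrained decoding** takes a nonempty catalog $S$ of items. A node is *alive* if it meets $S$ and *dead* otherwise. Starting at the root, the decoder repeatedly moves to an alive child, chosen with probability proportional to its mass. We write $P^{\rm CD}_{T,S}(u)$ for the probability that it passes through $u$. The target distribution is $P_S(a)=p_a/p(S)$ for $a\in S$.

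**The bias** of a random assignment is measured as for a randomized hash function. The catalog is arbitrary but does not depend on the draw of $T$. The output then has law

$$\bar P_S=\mathbb E_T\big[P^{\rm CD}_{T,S}\big],$$

and the bias is $\max_S \mathrm{KL}(P_S\,\|\,\bar P_S)$.

### 2.2 Bias of Conventional Identifiers

Names and titles are fixed assignments. Random hash codes are random assignments that ignore the model. Both kinds can be heavily biased.

**Theorem 2.1.** *The following hold for assignments of any length.*

*(a) For uniform $p$, every fixed assignment has bias at least $\log(N/V)-O(\log\log N)$.*

*(b) For every random assignment, there is a $p$ for which its bias is at least $\log(N/V)-O(\log\log N)$.*

All proofs are deferred to the appendix. The theorem leaves one possibility open: a random assignment whose law depends on $p$.

## 3 METHOD

This section constructs such an assignment, first over two tokens and then over a general vocabulary.

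### 3.1 Coalescent Identifiers (COID)

The *multiplicative coalescent* (Aldous, 1997) starts with each item in its own block. Any two current blocks $B,B'$ merge at rate $p(B)p(B')$, until one block remains. The merges form a binary tree $T$, and each internal node $v$ has a merge time $q_v$. COID uses $T$ as the trie. The probabilities in Table 1 arise in this way.

Algorithm 1 draws the same tree from $N$ exponential clocks. With a heap it runs in $O(N\log N)$ time.

> **Algorithm 1: Coalescent Identifiers (COID)**
>
> **Input:** Item distribution $p$.
>
> 1. Draw independent exponential clocks $\xi_a$ with rates $p_a$. List the items as singleton blocks in increasing order of their clocks.
> 2. Among adjacent blocks $B,B'$, with $B$ on the left, find the pair minimizing $(\xi_{B'}-\xi_B)/p(B)$.
> 3. Merge this pair into a node $v$. Set $\xi_v=\xi_B$, and let $q_v$ be the minimum from step 2.
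> 4. Repeat steps 2 and 3 until one block remains.
>
> **Return:** The merge tree $T$ and the times $(q_v)$.

**Theoretical Analysis.** The following theorem is our main result.

**Theorem 3.1.** *For every $p$, COID returns a binary assignment of length at most $N-1$ such that*

$$\mathbb E_T\big[P^{\rm CD}_{T,S}\big]=P_S\qquad\text{for every nonempty }S.$$

The intuition is that a dead block hands its mass to the first alive block it merges with. Under the multiplicative rates, that block is chosen in proportion to its own mass, which is the redistribution that conditioning requires.

The proof establishes a stronger fact. Given $T$, the left and right positions in Algorithm 1 are distributed exactly like the decoder's choices. The decoder therefore behaves as if it returned the catalog item with the earliest clock.

### 3.2 Spine Flattening

A coalescent tree can be deep, because one large block may absorb many small ones in succession. A larger vocabulary lets us combine $V-1$ such merges into one token. This changes the decoder's distribution, so Algorithm 2 combines merges only when their masses and times are both close.

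> **Algorithm 2: Spine Flattening**
>
> **Input:** The output of COID, vocabulary size $V$, tolerance $\delta\in(0,1]$.
>
> 1. Set $\epsilon=\delta/(20+\log(1/p_{\min}))$.
> 2. Give each node $v$ the *mass bin* $\lfloor\log_{1+\epsilon}(1/p(v))\rfloor$. Give each internal node the *time bin* $\lfloor\log_{1+\epsilon}\tilde q_v\rfloor$, where $\tilde q_v$ is $q_v$ clipped to $[\epsilon p_{\min},\,1/(\epsilon p_{\min}^4)]$.
> 3. Call an internal node *thin* if it has a child in its own mass bin. This child is unique, and we call it *heavy*.
> 4. Link each thin node to its heavy child if that child is thin and has the same time bin. Cut each resulting chain, from the top, into *segments* of $V-1$ nodes. The last segment may be shorter.
> 5. Contract each segment into one node.
>
> **Return:** The contracted tree $T'$.

**Theorem 3.2.** *For every $p$, $V$ and $\delta\in(0,1]$, the tree $T'$ is an assignment over $V$ tokens whose length is always at most*

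$$\frac{N-1}{V-1}+O\Big(\frac1\delta\log^2\frac1{\delta\,p_{\min}}\Big).$$

*It satisfies $\bar P_S(a)\ge e^{-\delta}P_S(a)$ for every $S$ and every $a\in S$. In particular, its bias is at most $\delta$.*

The guarantee is multiplicative, so it also covers rare items and catalogs of very small probability.

## 4 OPTIMALITY

This section shows that the lengths above are necessary, and determines what shorter identifiers can achieve.

### 4.1 The Length Threshold

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $\ell(V-1)\le(1-\gamma)(N-1)$. There is a $p$ with $p_{\min}\ge\gamma/(9N)$ for which every random assignment of length at most $\ell$ has bias at least $\gamma^4/3200$.*

Since $\gamma$ can be arbitrarily small, exact unbiasedness requires $\ell(V-1)\ge N-1$ in the worst case. The length in Theorem 3.1 is therefore exactly optimal for $V=2$.

For larger vocabularies, suppose that $V=o(N/\log^2N)$ and $p_{\min}\ge N^{-2}$, and fix $\gamma\in(0,1)$. At length $(1+\gamma)N/(V-1)$, Theorem 3.2 makes the bias tend to zero. At length $(1-\gamma)N/(V-1)$, the worst-case bias stays bounded away from zero.

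### 4.2 Bias Below the Threshold

Let $\beta(N,V,\ell)$ be the supremum over $p$ of the smallest bias of a random assignment of length at most $\ell$.

**Theorem 4.2.** *If $\ell\ge4\lceil\log_2N\rceil+10$, then*

$$\Big|\beta(N,V,\ell)-\frac12\log_+\frac N{\ell V}\Big|=O(\log\log N).$$

Even at logarithmic length, the optimal bias is thus half of the lower bound in Theorem 2.1, to leading order. Table 2 collects the results.

**Table 2.** Worst-case bias over models and catalogs.

| Assignment | Length | Bias |
|---|---|---|
| Fixed | any | $\ge\log\frac NV-O(\log\log N)$ |
| Random, independent of $p$ | any | $\ge\log\frac NV-O(\log\log N)$ |
| Random, optimal for $p$ | $\ell\ge4\lceil\log_2N\rceil+10$ | $\frac12\log_+\frac N{\ell V}\pm O(\log\log N)$ |
| COID with flattening | $\frac{N-1}{V-1}+O\big(\frac1\delta\log^2\frac1{\delta p_{\min}}\big)$ | $\le\delta$ |
| COID | $N-1$ | $0$ |

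## 5 RELATED WORKS

**Constrained decoding.** Park et al. (2024) identify the distortion caused by masking under grammar constraints. Ye et al. (2025) and Wu et al. (2025), the works closest to ours, give lower bounds for set constraints under a fixed representation. Existing corrections change the decoder, through importance sampling (Ye et al., 2025), sequential Monte Carlo (Loula et al., 2025), adaptive rejection (Parys et al., 2026), or tractable proposals (Dang et al., 2026). We know of no earlier result that makes the unmodified decoder unbiased on all catalogs with one identifier per item.

**Generative retrieval.** Identifiers have been designed by clustering (Tay et al., 2022), by the information bottleneck (Du et al., 2024), and by optimizing the shape of the trie (Liu et al., 2026). These designs aim at retrieval accuracy. If items may have many identifiers, unbiasedness is easy for rational $p$: split the items into copies of equal mass and place the copies at random. This is the virtual-node idea of consistent hashing (Karger et al., 1997), and it enlarges the trie.

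**Coalescents and choice models.** The target $P_S$ is the choice rule of Luce (1959), and its realization by exponential clocks is classical. Representations of the multiplicative coalescent by intervals in a size-biased order are due to Limic (2019) and Martin and Ráth (2017), building on Aldous (1997). Algorithm 1 is a representation of this kind, and we do not claim it as new. We prove directly the form that we need, which includes the conditional law of the order given the tree. Our contributions are the connection to masked decoding, the flattening, and the length bounds.

## 6 DISCUSSION & CONCLUSION

Our results are structural, and we report no experiments. COID needs the item probabilities when identifiers are assigned, and the model must represent them on the resulting trie. It therefore suits one distribution that is filtered by many later catalogs, and it does not give one trie for all prompts. Its guarantee also averages over the assignment. Theorem 2.1 shows that neither restriction can be dropped in general, so decoder-side corrections remain necessary for arbitrary prompts.

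Two quantitative questions remain. We do not know whether bias exactly zero is attainable near length $N/(V-1)$ when $V>2$. We also do not know whether the error term in Theorem 4.2 can be made constant.

In conclusion, the bias of constrained decoding does depend on how items are represented. Suitable random identifiers remove it entirely, and the price is their length.

## A Proofs of Theorems

### A.1 Proof of Theorem 3.1

The proof has two parts. We first build clocks from a coalescent tree and show that they are independent exponentials. We then identify the decoder's output with the earliest clock in $S$.

**Constructing the clocks.** Run the multiplicative coalescent to obtain $T$ and the times $(q_v)$, which are almost surely distinct. Set $q_a=0$ at the leaves. At each internal node $v$, independently, choose a left child $L_v$ with probability proportional to mass, and call the other child $R_v$. Draw $\xi_{\rm root}$ from the exponential distribution of rate 1, and define

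$$\xi_{L_v}=\xi_v,\qquad \xi_{R_v}=\xi_v+q_v\,p(L_v).$$

Each node then has the same clock as its leftmost leaf.

**Lemma A.1.** *The leaf clocks increase from left to right, and they are independent exponentials with rates $p_a$. Applied to these clocks, Algorithm 1 recovers $T$, its merge times, and its left and right labels.*

*Proof.* If $u$ is $v$ or a descendant of $v$, and $q\ge q_v$, then

$$\xi_v\le\xi_u\qquad\text{and}\qquad\xi_u+q\,p(u)\le\xi_v+q\,p(v).\tag{1}$$

This is immediate from the definition when $u$ is a child of $v$. It extends to descendants because merge times decrease down the tree. Applying (1) to $L_v$ with $q=q_v$ gives

$$\xi_u+q_v\,p(u)\le\xi_{R_v}\qquad\text{for every node }u\subseteq L_v.\tag{2}$$

In particular, the leaf clocks increase from left to right.

Suppose that Algorithm 1 has reproduced the merges up to some time. Let $B,B'$ be adjacent blocks with lowest common ancestor $v$. Then $\xi_{B'}=\xi_{R_v}$, so (2) gives $(\xi_{B'}-\xi_B)/p(B)\ge q_v$, with equality when $B=L_v$. Different adjacent pairs have different lowest common ancestors, none of which has merged yet. The unique minimizing pair is therefore the next pair to merge, and the minimum is its merge time. By induction, the algorithm recovers the whole labeled tree.

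It remains to compute the law of the clocks. At any time, the total merge rate is the sum of $p_ap_b$ over unordered pairs of items in different blocks. Its integral over time is $\sum_vq_v\,p(L_v)p(R_v)$. The joint density of the labeled tree, its times, and $\xi_{\rm root}$ is therefore

$$e^{-\xi_{\rm root}}\prod_v\Big[p(L_v)p(R_v)\,e^{-q_vp(L_v)p(R_v)}\cdot\frac{p(L_v)}{p(v)}\Big].$$

We simplify it with two identities:

$$\prod_v\frac{p(L_v)p(R_v)}{p(v)}=\prod_ap_a,\qquad\sum_ap_a\xi_a=\xi_{\rm root}+\sum_vq_v\,p(L_v)p(R_v).$$

The first telescopes, and the second follows from the definition of the clocks. The density thus equals $\prod_vp(L_v)\cdot\prod_ap_ae^{-p_a\xi_a}$.

For a fixed labeled tree, the map from $(\xi_{\rm root},(q_v))$ to the leaf clocks is linear. Match $\xi_{\rm root}$ to the leftmost leaf, and match $q_v$ to the leftmost leaf of $R_v$. With the leaves in left-to-right order, the map is triangular, with determinant $\prod_vp(L_v)$. Different labeled trees have disjoint images, since Algorithm 1 recovers the tree from the clocks.

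Hence the clocks have density $\prod_ap_ae^{-p_a\xi_a}$ on a subset of $(0,\infty)^N$ and density zero elsewhere. This function already integrates to one over $(0,\infty)^N$, so the subset has full measure. ∎

By the lemma, the output of COID has the law of the coalescent, and we may work in the probability space above.

**The decoder returns the earliest clock.** For $a\in S$, let $F_a$ be the event that $a$ has the smallest clock in $S$. Equivalently, at each ancestor of $a$ with two alive children, the child containing $a$ is on the left. Given $T$ and its times, these choices are independent and proportional to mass. They have the same probabilities as the decoder's choices, so

$$\Pr\big(F_a\mid T,(q_v)\big)=P^{\rm CD}_{T,S}(a).\tag{3}$$

Taking expectations and using Lemma A.1 gives $\bar P_S(a)=\Pr(F_a)=p_a/p(S)$. A binary merge tree has $N-1$ internal nodes, which bounds its depth. ∎

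### A.2 Proof of Theorem 3.2

We first bound the length. We then show that flattening changes the probability of an item only slightly, except in one configuration. Finally, we use the clocks to show that this configuration is rare.

Write a segment from the top as $v_0,\dots,v_{k-1}$, where $k\le V-1$. Let $v_k$ be the heavy child of $v_{k-1}$, and let $B_i$ be the child of $v_{i-1}$ other than $v_i$. The contracted node has children $B_1,\dots,B_k,v_k$, so it has at most $V$ children. Since $v_0,\dots,v_k$ share a mass bin,

$$p(v_0)\le(1+\epsilon)\,p(v_k).\tag{4}$$

**Length.** Follow a path from the root to a leaf of $T'$. At most $(N-1)/(V-1)$ steps leave a segment with $V-1$ nodes. Every other step is of one of two kinds.

- It leaves a node that is not thin, or it enters some $B_i$. In both cases the mass bin changes.
- It enters $v_k$ at the end of a chain. Then $v_k$ is a leaf, or is not thin, or has a different time bin.

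Both bins are monotone along the path. The number of these other steps is therefore at most twice the number of mass bins, plus the number of time bins, plus one. This is $O(\epsilon^{-1}\log\frac1{\epsilon p_{\min}})$, which gives the stated length.

**The effect of one contraction.** Fix $S$ and $a\in S$. Consider a segment with $a\in v_0$, and let $u$ be the child of the contracted node that contains $a$. Let $\rho$ be the probability of moving from $v_0$ to $u$ in $T'$, divided by the same probability in $T$.

Call the segment *bad* if $u=B_i$, the node $v_i$ is dead, and $B_j$ is alive for some $j<i$. If the segment is not bad, we claim that

$$\rho\ge\big(p(u)/p(v_0)\big)^\epsilon.\tag{5}$$

There are three cases.

1. *$u=v_k$.* Let $Y$ be the total mass of the alive $B_i$. The probability in $T$ is at most $e^{-Y/p(v_0)}$. By (4), the probability in $T'$ is at least $e^{-Y/p(v_k)}\ge e^{-(1+\epsilon)Y/p(v_0)}$. Now (5) follows from $Y/p(v_0)\le1-p(v_k)/p(v_0)\le\log(p(v_0)/p(v_k))$.

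2. *$u=B_i$ and $v_i$ is alive.* The probability in $T$ is at most $p(B_i)/p(v_{i-1})$, and the probability in $T'$ is at least $p(B_i)/p(v_0)$. Hence $\rho\ge1/(1+\epsilon)\ge e^{-\epsilon}$. This implies (5), because $p(B_i)/p(v_0)\le\epsilon\le1/e$.

3. *$u=B_i$, and $v_i$ and all $B_j$ with $j<i$ are dead.* Both probabilities equal one.

Multiplying (5) along the path to $a$ shows that, if no segment is bad,

$$P^{\rm CD}_{T',S}(a)\ge p_a^{\epsilon}\,P^{\rm CD}_{T,S}(a).\tag{6}$$

**Bad segments are rare.** We bound their probability conditionally on $F_a$.

First consider clipping. The total merge rate is at most $1/2$, and it is at least $p_{\min}^2$ until the last merge. So the first merge precedes $\epsilon p_{\min}$ with probability at most $\epsilon p_{\min}/2$. The last merge time has mean at most $N/p_{\min}^2\le p_{\min}^{-3}$, so it exceeds $1/(\epsilon p_{\min}^4)$ with probability at most $\epsilon p_{\min}$. Since $\Pr(F_a)\ge p_{\min}$, the conditional probability that any time is clipped is at most $2\epsilon$.

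Now fix $T$ and its times, and suppose that no time is clipped and some segment is bad. Take the highest bad segment. Since $v_i$ is dead, $F_a$ imposes no condition on the label at $v_{i-1}$. Thus, even given $F_a$, the node $v_i$ is the left child with probability $p(v_i)/p(v_{i-1})\ge1/2$. In that case,

$$\xi_a\ge\xi_{B_i}\ge\xi_{v_0}+q_{v_{i-1}}\,p(v_i).$$

Take $b\in S\cap B_j$. By (1), (4), and the shared time bin,

$$\xi_b\le\xi_{v_0}+q_{v_0}\,p(v_0)\le\xi_{v_0}+(1+\epsilon)^2q_{v_{i-1}}\,p(v_i)\le(1+\epsilon)^2\xi_a.$$

So a second clock in $S$ rings by time $(1+\epsilon)^2\xi_a$.

Given $F_a$, the clock $\xi_a$ is exponential with rate $p(S)$. The wait for the next clock in $S$ is an independent exponential with smaller rate. That wait is at most $(2\epsilon+\epsilon^2)\xi_a$ with probability at most $2\epsilon+\epsilon^2$. It follows that

$$\Pr(\text{some segment is bad}\mid F_a)\le2\epsilon+2(2\epsilon+\epsilon^2)\le7\epsilon.$$

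**Combining the bounds.** Badness depends only on $T$ and its times. By (3) and (6),

$$\bar P_S(a)\ge p_a^\epsilon\,\Pr(F_a\text{ and no segment is bad})\ge p_a^\epsilon(1-7\epsilon)P_S(a).$$

Since $\epsilon\le1/20$, we have $1-7\epsilon\ge e^{-14\epsilon}$. The choice of $\epsilon$ now gives $\bar P_S(a)\ge e^{-\delta}P_S(a)$. ∎

### A.3 Proof of Theorem 4.1

We begin with a lemma that is also used in the next proof. The *side branches* of a node are its siblings and the siblings of its ancestors.

**Lemma A.2.** *Let $u$ be alive. Let $Y$ and $D$ be the total masses of its alive and dead side branches. Then*

$$p(u)\le\frac{p(u)}{p(u)+Y}\le P^{\rm CD}_{T,S}(u)\le\min\Big\{\frac1{1+Y},\ p(u)\,e^{D/p(u)}\Big\}.$$

*The same bounds hold inside any subtree, with masses normalized by the mass of that subtree.*

*Proof.* Let $m_t$ be the mass of the node at depth $t$ on the path to $u$. Let $Y_t$ and $D_t$ be the masses of its alive and dead siblings. Then

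$$P^{\rm CD}_{T,S}(u)=\prod_t\frac{m_t}{m_t+Y_t}.$$

For the lower bound, use $m_t\ge p(u)+\sum_{r>t}Y_r$ and telescope. For the first upper bound, use $m_t\le1$. For the second, write each factor as

$$\frac{m_t}{m_{t-1}}\Big(1+\frac{D_t}{m_t+Y_t}\Big)\le\frac{m_t}{m_{t-1}}e^{D_t/p(u)}.\qquad∎$$

**The hard model.** Take $n=N-1$ light items of weight 1 and one item $h$ of weight $H=8n/\gamma$, and normalize. Then $p_{\min}\ge\gamma/(9N)$. Let $S$ contain $h$ and each light item independently with probability $1/2$.

In any tree of length at most $\ell$, the item $h$ has at most $\ell(V-1)\le(1-\gamma)n$ side branches. So at least $\gamma n$ light items lie in side branches with two or more items. Such a branch is alive with probability at least $3/4$, and any branch is alive with probability at least $1/2$. The number $y$ of light items in alive side branches therefore satisfies $\mathbb Ey\ge\frac n2(1+\frac\gamma2)$.

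By Lemma A.2, the decoder misses $h$ with probability at least $y/(H+2n)$. The target misses $h$ with probability at most $(|S|-1)/H$. Averaging over $T$ and $S$ gives

$$\mathbb E_S\big[P_S(h)-\bar P_S(h)\big]\ge\frac n2\Big(\frac{1+\gamma/2}{H+2n}-\frac1H\Big)=\frac{\gamma^2}{8(8+2\gamma)}\ge\frac{\gamma^2}{80}.$$

Some catalog attains this gap, and Pinsker's inequality completes the proof. ∎

### A.4 Proof of Theorem 4.2

We use the following consequence of data processing. For any event $G$,

$$\mathrm{KL}(P\|Q)\ge P(G)\log\frac1{Q(G)}-\log2.\tag{7}$$

**Lower bound.** Put $n=N-1$, $s=\ell V$ and $\lambda=\log N$. We may assume $s<n$. Use the model of Section A.3 with $H=\sqrt{ns\lambda}$. Let $S$ contain $h$ and each light item independently with probability $f=s/H<1$.

Fix a tree, and let $d$ count the light items in dead side branches of $h$. Lemma A.2 gives $P^{\rm CD}_{T,S}(h)\le(H/n)e^{d/H}$. There are at most $s$ side branches, and they die independently. A branch with $x$ items contributes to $\mathbb Ee^{d/H}$ a factor of at most

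$$1+e^{-fx}(e^{x/H}-1)\le1+\frac xHe^{-(s-1)x/H}\le1+\frac1{e(s-1)}.$$

Hence $\mathbb Ee^{d/H}\le e^{2/e}<7/3$.

For any random assignment, Markov's inequality now shows that $\bar P_S(h)\le7H/n$ with probability at least $2/3$ over $S$. It also shows that $|S|-1\le2fn=2H/\lambda$ with probability at least $1/2$. Choose $S$ with both properties. Then $P_S(h)\ge1-2/\lambda$, and (7) gives

$$\mathrm{KL}(P_S\|\bar P_S)\ge\log\frac n{7H}-3=\frac12\log\frac N{\ell V}-O(\log\log N).$$

**Upper bound.** Put $m=\lceil\log_2N\rceil$, $\ell'=\ell-2m-1$ and $s=\ell'(V-1)$. Then $s\ge\max\{4,\ell V/4\}$. Let $b_0=\lceil\sqrt{N/s}\,\rceil$.

A *balanced tree* recursively splits its leaves into two parts as evenly as possible. Its depth is at most $m$, and each child has at least a third of its parent's leaves. The *class* of item $a$ is $\lfloor\log_2(1/p_a)\rfloor$, so masses within a class differ by a factor of at most two. We build the assignment in three steps.

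*Step 1: one class.* Place $n$ items of one class uniformly at random on a balanced tree. Suppose that $k\ge1$ of them are in $S$. We claim that each of these is returned with probability at least $1/(24k)$.

Condition on the position of $a\in S$. Let $u$ be the highest node on its path with at most $\max\{1,n/(2k)\}$ leaves. Then $|u|\ge n/(6k)$. With probability at least $1/2$, no other item of $S$ lies in $u$. In that case Lemma A.2 shows that the decoder returns $a$ with probability at least $|u|/(2n)\ge1/(12k)$. This proves the claim.

*Step 2: at most $C$ classes.* Let $J$ be the class of largest total mass. Say it has $n$ items, with masses in $(\omega,2\omega]$. Put $b=\lceil\sqrt{n/s}\,\rceil\le b_0$ and $r=\lfloor n/b^2\rfloor$. Since $s\ge4$, we have $b^2\le n$, and so $n/(2b^2)\le r\le s$. Build a tree as follows.

1. Choose a nonempty *target class* uniformly at random, and build the tree $U$ of Step 1 on it.
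2. If the target is $J$, set $U'=U$. Otherwise, independently draw $r$ disjoint random subsets of $J$ of size $b$, and make each a balanced tree. Attach them as side branches on a path above $U$, with at most $V-1$ per level. Call the result $U'$.
3. Give the root two children: $U'$, and a balanced tree on the remaining items, if there are any.

The depth is at most $1+\ell'+m$.

Fix $a\in S$. Its class is the target with probability at least $1/C$. Condition on this, and put $k=|S\cap U|$.

We have $p(U')\ge p(J)/(4b)$, because either $U'=J$ or $p(U')\ge rb\omega$. The decoder therefore enters $U'$ with probability at least $1/(4bC)$.

Suppose that the target is not $J$. Each attached branch has mass at most $2b\omega$ and is alive with probability at most $b|S\cap J|/n$. Their expected alive mass is thus at most $2\omega|S\cap J|\le2p(S\cap J)$. By Lemma A.2 and Jensen's inequality, the decoder continues from $U'$ to $U$ with probability at least

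$$\frac{p(U)}{p(U)+2p(S\cap J)}\ge\frac{p(S\cap U)}{2p(S)}\ge\frac{k\,p_a}{4p(S)}.$$

If the target is $J$, this probability is one, and the final bound still holds. The arrangement inside $U$ is independent of the rest of the tree, so Step 1 gives

$$\bar P_S(a)\ge\frac1C\cdot\frac1{4bC}\cdot\frac{k\,p_a}{4p(S)}\cdot\frac1{24k}\ge\frac{P_S(a)}{384\,b_0C^2}.\tag{8}$$

*Step 3: arbitrary $p$.* Put $\Lambda=2m$. Use each of the following two assignments with probability $1/2$.

- Divide the classes into *windows* of $2\Lambda$ consecutive classes, with offset $0$ or $\Lambda$ chosen by a fair coin. Apply Step 2 in each nonempty window. Place these trees, in order of class, at the leaves of a balanced tree. The depth is at most $m+(1+\ell'+m)=\ell$.
- Choose an item uniformly at random, and let $c$ be its class. Give the root one balanced subtree for the classes below $c$, if there are any, and one for the remaining classes.

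Fix $S$, and let $c^*$ be the smallest class that meets it. Call an item *negligible* if its class exceeds $c^*+\Lambda$. The negligible items have total mass at most $N2^{-c^*-\Lambda-1}$. This is at most $1/N$ times the mass of any item in class $c^*$, so their total probability under $P_S$ is at most $1/N$.

In the first assignment, one of the two offsets puts the classes $c^*,\dots,c^*+\Lambda$ in a single window. Earlier windows are dead, and later windows contain only negligible items. By Lemma A.2, the decoder reaches this window with probability at least $1/2$. Applying (8) inside it, every $a\in S$ that is not negligible satisfies

$$\bar P_S(a)\ge\frac{P_S(a)}{8\cdot384\,b_0(2\Lambda)^2}.$$

In the second assignment, $c=c^*$ with probability at least $1/N$. The first subtree is then dead, and the second has mass at most $N2^{-c^*}\le2Np(S)$. So every $a\in S$ satisfies $\bar P_S(a)\ge P_S(a)/(4N^2)$.

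Using the second bound for negligible items and the first for all others,

$$\mathrm{KL}(P_S\|\bar P_S)\le\log(12288\,b_0\Lambda^2)+\frac{\log(4N^2)}N\le\frac12\log_+\frac N{\ell V}+O(\log\log N).\qquad∎$$

### A.5 Proof of Theorem 2.1

**Part (a).** Put $j=V\log_2N$ and $m=\lceil j\log N\rceil$. If $m>N$, the claimed bound is trivial, so assume $m\le N$.

Order the children of each node by increasing number of leaves. Let $G$ consist of the first $m$ leaves in depth-first order. Consider the nodes that miss $G$ but whose parents meet $G$. Each is a later sibling of a node on the path to the last leaf of $G$. A path node with a later sibling has at most half of its parent's leaves, so there are at most $\log_2N$ such path nodes. Hence there are at most $j$ of the nodes under consideration.

Form $S$ by adding to $G$ one leaf from each of them. Nothing is then masked on the path to any item of $G$, so $P^{\rm CD}_{T,S}(G)=m/N$. On the other hand, $P_S(G)\ge1-1/\log N$. By (7), the bias is at least

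$$\log\frac Nm-2=\log\frac NV-O(\log\log N).$$

**Part (b).** Let $B$ contain each item independently with probability $1/2$, and let $S$ be its complement. Let $X$ be the largest number of leaves in a node of $T$ that misses $B$. The nodes of $T$ define at most $2N$ distinct sets of leaves, so

$$\mathbb EX\le\sum_{x\ge1}\min\{1,2N2^{-x}\}\le\log_2N+3.$$

The conditions $B\ne\emptyset$ and $|S|\ge N/2$ hold together with probability greater than $1/3$. By Markov's inequality, we can fix a set $B$ that satisfies them and has $\mathbb E_TX\le3(\log_2N+3)$.

For $a\in S$, define $p$ by giving weight $1$ to each item of $B$, weight $\eta$ to $a$, and weight $\eta^2$ to the other items of $S$. As $\eta\to0$, we have $P_S(a)\to1$.

In this limit, whenever some alive child meets $B$, the decoder chooses among such children in proportion to their numbers of items in $B$. This phase does not depend on $a$. It ends at a node whose alive children all miss $B$, and these children contain at most $VX$ items. The output is one of those items.

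Summing over the possible choices of $a$ gives

$$\sum_{a\in S}\lim_{\eta\to0}\bar P_S(a)\le V\,\mathbb E_TX,$$

where each term uses the model defined by its own $a$. So some $a$ has limiting probability at most $6V(\log_2N+3)/N$. For this $a$ and sufficiently small $\eta$, inequality (7) gives bias at least $\log(N/V)-O(\log\log N)$. ∎
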